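# Computing the Karcher mean from an arbitrary starting point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the Riemannian gradient iteration for the Karcher mean of $k$ positive definite $n\times n$ matrices, with condition numbers at most $c$, converges from every positive definite starting point if its constant step-length satisfies $0<\vartheta<\frac{4(c-1)}{k(c+1)\log c}$. This bound cannot be increased if $k\ge2$ and $n\ge4$, or if $k$ is even and $n\ge2$. In the first half of the interval, the local convergence rate of the objective function holds globally. For unequal condition numbers we give a larger interval, and we show that the step-length obtained by Bini and Iannazzo from a local analysis can produce periodic orbits.

*Keywords:* Karcher mean; positive definite matrix; global convergence; step-length; Kantorovich inequality

## 1. Introduction

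The Karcher mean is a standard way of averaging covariance matrices, diffusion tensors and elasticity tensors. Let $\mathbb P_n$ be the set of real symmetric positive definite $n\times n$ matrices, called positive matrices below, with the Riemannian distance $\delta(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F$. Given $A_1,\dots,A_k\in\mathbb P_n$, set

$$F(X)=\frac12\sum_{i=1}^k\delta^2(A_i,X),\qquad R(X)=\sum_{i=1}^k\log(X^{1/2}A_i^{-1}X^{1/2}).\tag{1}$$

The Karcher mean $G$ is the unique minimizer of $F$, and the unique positive solution of $R(X)=0$ [2, 10]. It is commonly computed by the gradient iteration $X_{\nu+1}=\varphi_\vartheta(X_\nu)$, where

$$\varphi_\vartheta(X)=X^{1/2}e^{-\vartheta R(X)}X^{1/2}=X\exp\Big(-\vartheta\sum_{i=1}^k\log(A_i^{-1}X)\Big).\tag{2}$$

The customary step-length $\vartheta=1/k$ [12] fails for some data. Bini and Iannazzo [3] linearized the iteration at $G$ and proved local convergence, for (2) and for its Richardson-like additive variant, with the value

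$$\vartheta_{\rm loc}=2\Big/\sum_{i=1}^k\frac{c_i+1}{c_i-1}\log c_i,\tag{3}$$

where $c_i$ is the condition number of $G^{1/2}A_i^{-1}G^{1/2}$.

Formula (3) only describes the problem at its solution. We ask how much of it survives far from the solution: *can a step-length of this kind make (2) converge from every starting point, and at the rate predicted by the linearization?*

One would expect a negative answer. For $n\ge2$ the Hessian of $F$ is unbounded, and a small error in the direction of a long step is amplified exponentially. Accordingly, all the constant step-length guarantees that we know depend on the starting point. Afsari, Tron and Vidal [1] start in a ball containing the data and choose the step according to its radius. The steps of Zhang and Sra [15] and of Martínez-Rubio, Roux and Pokutta [9] use a bound on the Hessian in a region containing the iterates, so they tend to zero as $X_0$ moves away from $G$.

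For the additive variant, which loses positivity from distant starting points even when $n=1$, Ferri, Loi, Serra-Capizzano and Tento [5] have recently proved convergence with factor $(1-k\vartheta)^{1/2}$. They assume that the data and $X_0$ lie between $aI$ and $bI$ and that $k\vartheta\le1/(2+4\log(b/a))$. Convergence from every starting point is known for other algorithms, based on line search [7] or on majorization-minimization [16].

We show that the answer is positive if the $c_i$ in (3) are replaced by their maximum, and negative for (3) as it stands. Fix any reference matrix $C\in\mathbb P_n$, and from now on let $c_i$ be the condition number of $C^{1/2}A_i^{-1}C^{1/2}$. The choice $C=G$ gives the numbers used in (3), and $C=I$ gives the condition numbers of the data. Define

$$\vartheta_*=\int_0^1\frac{ds}{w(s)},\qquad w(s)=\sum_{i=1}^k\cosh^2\Big(\frac s2\log c_i\Big).\tag{4}$$

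If $c_i\le c$ for every $i$, then

$$\frac1k\ \ge\ \vartheta_*\ \ge\ \vartheta_c:=\frac{2(c-1)}{k(c+1)\log c}.\tag{5}$$

When all the $c_i$ equal $c$, both (3) and (4) reduce to $\vartheta_c$.

We prove that (2) converges linearly from every $X_0\in\mathbb P_n$ if $0<\vartheta<2\vartheta_*$. For $\vartheta\le\vartheta_*$, each step multiplies $F(X)-F(G)$ by at most $(1-k\vartheta)^2$, which is exactly the local factor. In particular, the step $1/k$ converges globally whenever the data have condition numbers below $46.06\ldots$, and this constant is best possible. On the other hand, no fixed positive multiple of $\vartheta_{\rm loc}$ gives global convergence for all data.

Our approach is to compare the Hessian of $F$ at $X$ with the Hessian of the squared distance from the next iterate. The two grow together, and the comparison shows that $F$ has the property called $c$-concavity by Léger and Aubin-Frankowski [8] and horospherical smoothness by Criscitiello and Kim [4]. The idea of using this property in place of a Hessian bound is theirs. For a sum of functions, however, the method of [4] replaces the gradient step by the computation of a Karcher mean. The new point here is that the sum $F$ itself has the property, with an explicit constant.

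Section 2 states the matrix inequality on which the analysis rests, Theorem 1, and derives the convergence results from it. Section 3 contains its proof. Section 4 deals with the choice of the step-length and the sharpness of the bounds, and Section 5 with the remaining questions.

Throughout, inequalities between symmetric matrices refer to the Loewner order, $\|\cdot\|$ is the Euclidean or spectral norm, and $\operatorname{vec}$ stacks the columns of a matrix. Removable singularities of scalar functions are filled in by continuity. We use two facts from [2]. The geodesics through $X$ are the curves $u\mapsto X^{1/2}e^{uE}X^{1/2}$ with $E$ symmetric, and they have speed $\|E\|_F$. The Loewner–Heinz inequality states that $0<A\le B$ implies $A^s\le B^s$ for $0\le s\le1$.

## 2. Global convergence of the gradient iteration

We extend to every $X\in\mathbb P_n$ the notation that [3] uses at $G$. Let

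$$f(x)=\frac{x}{e^x-1},\qquad g(x)=f(x)+\frac x2=\frac x2\coth\frac x2\ge1,$$

and define

$$\begin{aligned}M_i&=X^{1/2}A_i^{-1}X^{1/2},& W_i&=\log(M_i)\otimes I-I\otimes\log(M_i),\\ H(X)&=\sum_{i=1}^kf(W_i),& S(X)&=\sum_{i=1}^kW_i=R(X)\otimes I-I\otimes R(X).\end{aligned}\tag{6}$$

We first recall the derivatives of $F$; compare [3, 14]. In an orthonormal basis where $M_i=\operatorname{diag}(e^{l_1},\dots,e^{l_n})$, the divided difference formula [6] shows that the derivative of $\log(M_ie^{uE})$ at $u=0$ has entries $f(l_q-l_p)E_{pq}$. That is,

$$\operatorname{vec}\Big(\frac{d}{du}\log(M_ie^{uE})\Big|_{u=0}\Big)=f(W_i)\operatorname{vec}(E).\tag{7}$$

Along the geodesic $X(u)=X^{1/2}e^{uE}X^{1/2}$, the function $\frac12\delta^2(A_i,X(u))=\frac12\operatorname{trace}\log^2(M_ie^{uE})$ has derivative $\operatorname{trace}(E\log(M_ie^{uE}))$. Hence, at $u=0$,

$$\frac{d}{du}F(X(u))=\operatorname{trace}(ER(X)),\qquad\frac{d^2}{du^2}F(X(u))=\operatorname{vec}(E)^TH(X)\operatorname{vec}(E).\tag{8}$$

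Since $E$ is symmetric and $f(x)+f(-x)=2g(x)\ge2$, the second derivative is at least $k\|E\|_F^2$. This holds at every point, so

$$F(X^{1/2}e^EX^{1/2})\ge F(X)+\operatorname{trace}(ER(X))+\frac k2\|E\|_F^2.\tag{9}$$

Set $\varepsilon(X)=F(X)-F(G)$. Applying (9) at $G$, and then minimizing both its sides over $E$ for a general $X$, we obtain

$$\frac k2\,\delta^2(X,G)\le\varepsilon(X)\le\frac1{2k}\|R(X)\|_F^2.\tag{10}$$

The following inequality takes the place of an upper bound on the Hessian.

**Theorem 1.** *If $0<\vartheta\le\vartheta_*$, then for every $X\in\mathbb P_n$*

$$\vartheta H(X)\le f(\vartheta S(X)).\tag{11}$$

*If $\vartheta<\vartheta_*$, the matrix $f(\vartheta S(X))-\vartheta H(X)$ is positive definite.*

The proof is given in Section 3. At $X=G$ we have $S=0$, and (11) says that the iteration matrix $I-\vartheta H(G)$ of [3] is positive semidefinite. Its validity at all other points yields a global upper bound for $F$.

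**Theorem 2.** *If $0<\vartheta\le\vartheta_*$, then for all $X,Y\in\mathbb P_n$*

$$F(Y)\le F(X)-\frac\vartheta2\|R(X)\|_F^2+\frac1{2\vartheta}\delta^2(Y,\varphi_\vartheta(X)).\tag{12}$$

*Proof.* By continuity we may assume $\vartheta<\vartheta_*$, so that $k\vartheta<1$. Fix $X$, put $Z=\varphi_\vartheta(X)$, and consider the smooth function

$$U(Y)=\tfrac12\delta^2(Z,Y)-\vartheta F(Y).$$

The triangle inequality and $k\vartheta<1$ show that $U(Y)\to+\infty$ as $\delta(Z,Y)\to\infty$. Thus the sublevel sets of $U$ are compact.

Apply (8) both to the data and to the single matrix $Z$. We find that $Y$ is a critical point of $U$ if and only if

$$\log(Y^{1/2}Z^{-1}Y^{1/2})=\vartheta R(Y).$$

In particular, $X$ is a critical point. At any critical point $Y$, the matrix $W$ associated with $Z$ by (6) equals $\vartheta S(Y)$. The Hessian of $U$ there is therefore the quadratic form of $f(\vartheta S(Y))-\vartheta H(Y)$, which is positive definite by Theorem 1. So all critical points of $U$ are nondegenerate local minima.

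Each trajectory of the negative gradient flow of $U$ stays in a compact set. Since the critical points are isolated, it converges to one of them. The basins of attraction of the critical points are open and disjoint, and they cover the connected set $\mathbb P_n$. Hence $X$ is the only critical point, and it is the global minimizer of $U$. As $\delta(X,Z)=\vartheta\|R(X)\|_F$, the inequality $U(Y)\ge U(X)$ is (12). $\square$

We can now state the convergence result.

**Theorem 3.** *Let $0<\vartheta<2\vartheta_*$, and define $\lambda\in[0,1)$ by*

$$\lambda=\begin{cases}1-k\vartheta&\text{if }\vartheta\le\vartheta_*,\\[2pt] \big(1-k\vartheta(2-\vartheta/\vartheta_*)\big)^{1/2}&\text{if }\vartheta>\vartheta_*.\end{cases}$$

*For every $X_0\in\mathbb P_n$, the sequence $X_{\nu+1}=\varphi_\vartheta(X_\nu)$ converges to $G$, and for all $\nu\ge0$*

$$\varepsilon(X_{\nu+1})\le\lambda^2\varepsilon(X_\nu),\qquad\delta(X_\nu,G)\le\frac{\lambda^\nu}{k}\|R(X_0)\|_F.\tag{13}$$

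*Proof.* By (10), the second inequality follows from the first. Let $X'=\varphi_\vartheta(X)$, $r=\|R(X)\|_F$ and $r'=\|R(X')\|_F$.

Suppose that $\vartheta>\vartheta_*$. The points $X'$ and $\varphi_{\vartheta_*}(X)$ lie on the same geodesic through $X$, at distance $(\vartheta-\vartheta_*)r$. Inequality (12), with step-length $\vartheta_*$ and $Y=X'$, gives

$$\varepsilon(X')\le\varepsilon(X)-\frac\vartheta2\Big(2-\frac\vartheta{\vartheta_*}\Big)r^2.$$

The claim follows from $r^2\ge2k\varepsilon(X)$.

Now suppose that $\vartheta\le\vartheta_*$, and put $t=k\vartheta$. By continuity we may assume $t<1$. For $Y=X'^{1/2}e^{uR(X')}X'^{1/2}$, inequalities (9) and (12) give

$$F(X')+\Big(u+\frac k2u^2\Big)r'^2\le F(Y)\le F(X)-\frac\vartheta2r^2+\frac{u^2}{2\vartheta}r'^2.$$

With $u=\vartheta/(1-t)$ this becomes

$$\varepsilon(X')+\frac{\vartheta}{2(1-t)}r'^2\le\varepsilon(X)-\frac\vartheta2r^2.$$

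By (10), the left side is at least $\varepsilon(X')/(1-t)$ and the right side is at most $(1-t)\varepsilon(X)$. $\square$

For $\vartheta\le\vartheta_*$ the bounds (13) are attained for every set of data, since $X_0=\alpha G$ gives $X_\nu=\alpha^{(1-k\vartheta)^\nu}G$. Moreover, $H(G)=\sum_ig(W_i)$ lies between $kI$ and $\vartheta^{-1}I$ and has the eigenvalue $k$, with eigenvector $\operatorname{vec}(I)$. Thus $1-k\vartheta$ is the spectral radius of $I-\vartheta H(G)$, and the global and local rates coincide. The factor $(1-k\vartheta)^2$ is also the exact one for a $k$-strongly convex function on a Euclidean space with Hessian bounded by $1/\vartheta_*$ [13], although $F$ satisfies no such bound when $n\ge2$.

Taking $C=I$ and using (5), we get a criterion that only involves the data. *If every $A_i$ has condition number at most $c$, then (2) converges from every starting point for $0<\vartheta<2\vartheta_c$.* For instance, if $c=10^4$, the step $\vartheta_c\approx0.217/k$ gives $\lambda\approx0.783$, whatever $n$, $k$ and $X_0$ are.

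The interval $(0,2\vartheta_c)$ contains $1/k$ exactly when $c<c_*$, where

$$c_*=46.06\ldots$$

is the root greater than $1$ of $(c+1)\log c=4(c-1)$. Since $C$ is arbitrary, it is enough that the data have condition numbers below $c_*$ after a common congruence.

### 2.1. Contractivity of the iteration

Theorem 1 also controls the distance between any two orbits.

**Theorem 4.** *If $0<\vartheta\le\vartheta_*$, then for all $X,Y\in\mathbb P_n$*

$$\delta(\varphi_\vartheta(X),\varphi_\vartheta(Y))\le q\,\delta(X,Y),\qquad q=\max\{k\vartheta,\,1-k\vartheta\}^{1/2}.$$

*Proof.* It suffices to bound by $q$ the Riemannian norm of the differential of $\varphi_\vartheta$ at each $X$. The statement is invariant under a common congruence of $X$, $C$ and the data, so we may take $X=I$. Put

$$t=k\vartheta,\quad Z=e^{-\vartheta R(I)},\quad T=\vartheta S(I),\quad N=f(T)-\vartheta H(I),\quad h(x)=\frac{\sinh(x/2)}{x/2}.$$

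We have $N\ge0$ by Theorem 1. We also use the identities $h(x)f(x)=e^{-x/2}$ and $g(x)^2-x^2/4=h(x)^{-2}$.

The derivative of the exponential at $\log Z$ in the direction $D$ is $Z^{1/2}\widetilde DZ^{1/2}$, where $\widetilde D=\int_{-1/2}^{1/2}Z^sDZ^{-s}ds$, so that $\operatorname{vec}(\widetilde D)=h(T)\operatorname{vec}(D)$. Differentiating the last expression in (2) and using (7), we find

$$\operatorname{vec}\Big(Z^{-1/2}\,\frac d{du}\varphi_\vartheta(e^{uE})\Big|_{u=0}Z^{-1/2}\Big)=\big(e^{-T/2}-\vartheta h(T)H(I)\big)\operatorname{vec}(E)=h(T)N\operatorname{vec}(E).$$

This is the matrix form of the Jacobi field expression for the differential of a gradient step; compare [11]. Since

$$\|h(T)N\|^2\le\|h(T)N^{1/2}\|^2\|N^{1/2}\|^2=\|h(T)Nh(T)\|\,\|N\|,\tag{14}$$

we need two upper bounds on $N$.

For $(a,b)=(0,0)$ and for $(a,b)=(1,2)$, the matrix

$$\begin{bmatrix}g(x)-a&x/2\\x/2&g(x)+b\end{bmatrix}$$

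is positive semidefinite for all real $x$. Indeed, its diagonal is nonnegative, and its determinant is $h(x)^{-2}$ in the first case and $h(x)^{-2}+g(x)-2$ in the second. The latter, multiplied by $\sinh^2(x/2)$, equals $\frac14x^2+\frac14x\sinh x-\cosh x+1$, an even function with nonnegative Taylor coefficients.

Evaluate this matrix at each $W_i$, add, and multiply by $\vartheta$. Since $\vartheta\sum_ig(W_i)=g(T)-N$, we get

$$\begin{bmatrix}g(T)-N-atI&T/2\\T/2&g(T)-N+btI\end{bmatrix}\ge0.$$

Adding $N$ to the last block and taking the Schur complement gives $N\le\psi_{a,b}(T)$, where $\psi_{a,b}=g-at-\frac{x^2/4}{g+bt}$. Explicitly,

$$\psi_{0,0}=\frac1{gh^2},\qquad\psi_{1,2}=t+\frac{h^{-2}-4t^2}{g+2t}\le t+\max\{0,1-2t\}=q^2,$$

because $g,h\ge1$. Hence $0\le h(T)Nh(T)\le I$ and $0\le N\le q^2I$, and (14) completes the proof. $\square$

Thus $\varphi_\vartheta$ is a strict contraction of the whole of $\mathbb P_n$ when $\vartheta\le\vartheta_*$ and $k\vartheta<1$. In this case, if each step is computed with an error of at most $\eta$ in the distance $\delta$, then $\limsup_\nu\delta(X_\nu,G)\le\eta/(1-q)$ for every $X_0$.

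## 3. Proof of Theorem 1

The matrices $W_i$ become large when $X$ is far from the data, but their exponentials remain comparable with each other. We exploit this through an inequality of Kantorovich type and a Riccati comparison argument of the kind used in Riemannian geometry.

**Lemma 5.** *Let $Q_0,\dots,Q_k$ be positive matrices with $\kappa_i^{-1}Q_0\le Q_i\le\kappa_iQ_0$ for $i=1,\dots,k$. For any vectors $v_1,\dots,v_k$,*

$$\Big(\sum_{i=1}^kv_i\Big)^T\Big(\sum_{i=1}^kQ_iv_i\Big)\le\Big(\frac14\sum_{i=1}^k(\kappa_i^{1/2}+\kappa_i^{-1/2})^2\Big)\sum_{i=1}^kv_i^TQ_iv_i.$$

*Proof.* Both sides are unchanged if $v_i$ is replaced by $Q_0^{1/2}v_i$ and $Q_i$ by $Q_0^{-1/2}Q_iQ_0^{-1/2}$. So we may assume $Q_0=I$, and then $\|Q_i^{1/2}+Q_i^{-1/2}\|\le\kappa_i^{1/2}+\kappa_i^{-1/2}$. Since $4x^Ty\le\|x+y\|^2$, four times the left side is at most

$$\Big\|\sum_i(I+Q_i)v_i\Big\|^2\le\Big(\sum_i(\kappa_i^{1/2}+\kappa_i^{-1/2})\|Q_i^{1/2}v_i\|\Big)^2.$$

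The Cauchy–Schwarz inequality gives the result. $\square$

**Lemma 6.** *Let $W_0,\dots,W_k$ be real symmetric matrices such that $c_i^{-1}e^{W_0}\le e^{W_i}\le c_ie^{W_0}$ for $i=1,\dots,k$. With $S=\sum_{i=1}^kW_i$ and $\vartheta_*$ as in (4),*

$$\Big(\sum_{i=1}^kf(W_i)\Big)^{-1}\ge\int_0^{\vartheta_*}e^{uS}\,du.$$

*Proof.* For $0<s\le1$ define the positive matrices

$$B_i(s)=\frac1sf(sW_i)=\Big(\int_0^se^{uW_i}du\Big)^{-1},\qquad B(s)=\sum_{i=1}^kB_i(s).$$

They satisfy

$$B_i'=-B_ie^{sW_i}B_i,\qquad e^{sW_i}B_i=B_i+W_i.$$

By the Loewner–Heinz inequality, Lemma 5 applies to $Q_i=e^{sW_i}$ with $\kappa_i=c_i^s$, and its constant is $w(s)$. Given a vector $v$, choose $v_i=B_iv$. Then

$$\sum_iv_i=Bv,\qquad\sum_iQ_iv_i=(B+S)v,\qquad\sum_iv_i^TQ_iv_i=-v^TB'v.$$

Since $v$ is arbitrary, we obtain the Riccati inequality

$$-wB'\ge B^2+\tfrac12(BS+SB).$$

Multiplying on both sides by $V=B^{-1}$ turns it into the linear inequality

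$$wV'\ge I+\tfrac12(SV+VS).$$

With $\tau(s)=\int_0^sdu/w(u)$, this reads

$$\frac d{ds}\Big(e^{-\tau S/2}\,V\,e^{-\tau S/2}\Big)\ge\tau'e^{-\tau S}.$$

Integrate over $[s,1]$, discard the positive term containing $V(s)$, and let $s\to0$. Since $\tau(1)=\vartheta_*$, we get

$$V(1)\ge e^{\vartheta_*S/2}\Big(\int_0^{\vartheta_*}e^{-uS}du\Big)e^{\vartheta_*S/2}=\int_0^{\vartheta_*}e^{uS}du.\qquad\square$$

We now prove Theorem 1. Fix $X$ and put $M_0=X^{1/2}C^{-1}X^{1/2}$. Let $m_i$ be the smallest eigenvalue of $C^{1/2}A_i^{-1}C^{1/2}$. Then $m_iC^{-1}\le A_i^{-1}\le c_im_iC^{-1}$, and so

$$m_iM_0\le M_i\le c_im_iM_0,\qquad(c_im_i)^{-1}M_0^{-1}\le M_i^{-1}\le m_i^{-1}M_0^{-1}.$$

The Kronecker product of positive matrices is monotone in each factor, and $e^{W_i}=M_i\otimes M_i^{-1}$. Hence

$$c_i^{-1}\,M_0\otimes M_0^{-1}\le e^{W_i}\le c_i\,M_0\otimes M_0^{-1},$$

with constants that do not depend on $X$. For $0<\vartheta\le\vartheta_*$, Lemma 6 gives

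$$H(X)^{-1}\ge\int_0^{\vartheta_*}e^{uS(X)}du\ge\int_0^{\vartheta}e^{uS(X)}du=\vartheta f(\vartheta S(X))^{-1}.$$

The second inequality is strict if $\vartheta<\vartheta_*$. Taking inverses proves the theorem.

## 4. Choosing the step-length

The value $\vartheta_*$ requires no knowledge of $G$. With $C=X_0$, the numbers $c_i$ come from the spectral decompositions already needed for the first step. The integrand in (4) is nonincreasing, so any right endpoint Riemann sum is a lower bound for $\vartheta_*$ and is an admissible step-length.

The first inequality in (13) concerns a single step, so the reference matrix may also be changed during the iteration. For example, at step $\nu$ one may use the largest of the values (4) obtained from $C=X_0,\dots,X_\nu$.

The examples below show how far these choices can be improved. They rely on one identity. Let $J,K$ be symmetric matrices with $J^2=K^2=I$ and $JK=-KJ$. For real $a,y$, define $d\ge0$ by $\cosh d=\cosh a\cosh y$, and put $\gamma(a,y)=d\coth d$. Then

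$$e^{yJ/2}e^{aK}e^{yJ/2}=\cosh d\;I+(\cosh a\sinh y\;J+\sinh a\;K),$$

and the matrix in parentheses has square $\sinh^2d\;I$. Therefore

$$\log\big(e^{yJ/2}e^{aK}e^{yJ/2}\big)=\gamma(a,y)\Big(\tanh y\;J+\frac{\tanh a}{\cosh y}\,K\Big).\tag{15}$$

### 4.1. Equal condition numbers

**Proposition 7.** *Let $c>1$. Suppose that $k\ge2$ and $n\ge4$, or that $k$ is even and $n\ge2$. There are $A_1,\dots,A_k\in\mathbb P_n$, with condition number $c$ and Karcher mean $I$, such that (2) is not globally convergent for any $\vartheta>2\vartheta_c$. For $2\vartheta_c<\vartheta<2/k$ it has an orbit of period two.*

*Proof.* Let $Q$ be the $1\times1$ matrix $-1$ if $k$ is even, and the plane rotation through $2\pi/k$ otherwise. Set $a=\frac12\log c$ and

$$J=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad K_i=\begin{bmatrix}0&Q^i\\Q^{-i}&0\end{bmatrix},\qquad A_i=e^{-aK_i}.$$

Larger sizes are obtained by appending an identity block to the data and to the iterates. Each $A_i$ has condition number $c$, and $G=I$ because $\sum_iK_i=0$. By (15),

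$$\varphi_\vartheta(e^{yJ})=e^{(1-k\vartheta p(y))yJ},\qquad p(y)=\gamma(a,y)\frac{\tanh y}{y}.$$

The function $p$ is continuous and even, with $p(0)=a\coth a=1/(k\vartheta_c)$ and $p(y)\to1$ as $y\to\infty$. If $2\vartheta_c<\vartheta<2/k$, there is therefore a $y>0$ with $k\vartheta p(y)=2$, and $\varphi_\vartheta$ exchanges $e^{yJ}$ and $e^{-yJ}$. If $\vartheta\ge2/k$, the orbit of $\alpha I$ does not converge to $I$ for $\alpha\ne1$. $\square$

For these values of $k$ and $n$, the bound $2\vartheta_c$ is thus best possible. Taking $\vartheta=1/k$ and $c>c_*$ shows that $c_*$ is best possible as well. In these examples $G$ loses its linear stability exactly at $\vartheta=2\vartheta_c$, so the worst case thresholds for local and for global convergence coincide.

### 4.2. Unequal condition numbers

Formula (3) gives little weight to a few matrices lying far from all the others. This is appropriate near $G$, but not globally. In the next statement $C=G$.

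**Proposition 8.** *Let $0<\mu<2$. For every sufficiently large $k$ there are $A_1,\dots,A_k\in\mathbb P_2$ such that (2), with $\vartheta=\mu\vartheta_{\rm loc}$, has an orbit of period two. For these data $\vartheta\le(4+o(1))\vartheta_*$ as $k\to\infty$.*

*Proof.* Let $J=\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$ and $K=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Define $\ell>0$ by $\cosh\ell=k\log k$, so that $\ell\sim\log k$. For $1\le b\le\ell^2$, let $a>0$ solve

$$a+\gamma(a,2\ell)\frac{\tanh a}{\cosh2\ell}=(k-2)\gamma(b,\ell)\frac{\tanh b}{\cosh\ell}.\tag{16}$$

The left side increases continuously from $0$ to $\infty$, so $a$ is unique and depends continuously on $b$. Take

$$A_1=\dots=A_{k-2}=e^{-bK},\qquad A_{k-1}=e^{\ell J/2}e^{aK}e^{\ell J/2},\qquad A_k=e^{-\ell J/2}e^{aK}e^{-\ell J/2}.$$

At $X=e^{\ell J}$ the corresponding matrices $M_i$ are $e^{\ell J/2}e^{bK}e^{\ell J/2}$, $e^{-aK}$ and $e^{\ell J}e^{-aK}e^{\ell J}$. By (15) and (16), the multiples of $K$ in $R(X)$ cancel, and

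$$R(e^{\ell J})=\sigma J,\qquad\sigma=(k-2)\gamma(b,\ell)\tanh\ell+\gamma(a,2\ell)\tanh2\ell.$$

Hence $\varphi_\vartheta(e^{\ell J})=e^{-\ell J}$ for $\vartheta=2\ell/\sigma$. Conjugation by $K$ changes $J$ into $-J$ and permutes the data, so also $\varphi_\vartheta(e^{-\ell J})=e^{\ell J}$.

It remains to compare $\vartheta$ with $\vartheta_{\rm loc}$ and $\vartheta_*$. All the following estimates are uniform in $b$ as $k\to\infty$. For $x,y\ge0$ we have $\gamma(x,y)=x+y+O(1)$. Thus (16) gives $a\le\gamma(b,\ell)/\log k=o(b+\ell)$, and

$$k\vartheta=(2+o(1))\frac{\ell}{b+\ell}.\tag{17}$$

The triangle inequality through $I$ and $e^{\pm\ell J}$ gives $\delta(A_1,A_i)\le\sqrt2(b+\ell+a)$ for $i=k-1,k$. By (10), $\delta(A_1,G)\le\|R(A_1)\|_F/k=O(\ell^2/k)$. Since $\log c_i\le\sqrt2\,\delta(A_i,G)$, it follows that

$$\log c_i=o(1)\quad(i\le k-2),\qquad\log c_i\le(2+o(1))(b+\ell)\quad(i=k-1,k).\tag{18}$$

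Consequently $1/\vartheta_{\rm loc}=\sum_ig(\log c_i)=k(1+o(1))$. The ratio $\vartheta/\vartheta_{\rm loc}$ is continuous in $b$. By (17), it tends to $2$ for $b=1$ and to $0$ for $b=\ell^2$. For large $k$ it therefore equals $\mu$ for some $b$.

Finally, fix $0<\eta<1$ and put $s_0=(1-\eta)\ell/(2(b+\ell))<1$. For $0\le s\le s_0$, (18) shows that the last two terms of $w(s)$ are at most $e^{(1-\eta+o(1))\ell}=o(k)$. Hence $w(s)=k(1+o(1))$ on this interval, and $k\vartheta_*\ge(1-o(1))s_0$. Together with (17), this gives $\limsup_k\vartheta/\vartheta_*\le4/(1-\eta)$, and $\eta$ is arbitrary. $\square$

Since $\mu$ can be arbitrarily small, multiplying (3) by a fixed safety factor does not make it globally valid. On the same examples, the bound $2\vartheta_*$ is asymptotically within a factor two of a step-length that fails.

## 5. Conclusions

The local step-length formula of Bini and Iannazzo has a global counterpart, the integral (4), and the two agree when the condition numbers are equal. The gradient iteration converges from every positive matrix for $0<\vartheta<2\vartheta_*$. For $\vartheta\le\vartheta_*$ it is nonexpansive, and the objective function decreases at the local rate from the first step. Under a common bound on the condition numbers, the interval of step-lengths is sharp for the values of $k$ and $n$ in Proposition 7.

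We have not determined the exact threshold for prescribed unequal condition numbers, or for odd $k$ and $n=2,3$. The factor $\lambda$ for $\vartheta_*<\vartheta<2\vartheta_*$ is not claimed to be optimal. Our results concern iteration (2), and they do not address the questions raised in [3] about the Cheap mean and the additive iteration started from it.
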